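\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{One Error at a Time: A Short Proof of the Convergence Bound for Dynamically Quantized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantizing gradients saves communication in distributed learning at the price of extra noise. Yan, Huang, Lan and Song bounded the resulting convergence error for smooth strongly convex objectives when the number of bits varies over time. Their proof, like the standard analysis of SGD, goes through a lemma on the second moment of the aggregated gradient. This paper proves their bound, with the same constants, without such a lemma. We take an exact gradient step and then add the sampling and rounding errors one at a time, applying the same smoothness inequality to each. The argument also gives their exact formula for quadratic objectives without Gaussian noise or It\^o integrals. Combined with a short deterministic estimate, it improves their contraction factor to the optimal one.
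\end{abstract}

\section{Introduction}

In distributed Stochastic Gradient Descent (SGD), workers can save bandwidth by rounding their gradients to a few bits. Choosing the number of bits requires knowing how much a rounding error made at a given iteration contributes to the final loss. The main theorem of Yan, Huang, Lan and Song \cite[Theorem~1]{yan} bounds this contribution, and their dynamically quantized SGD (DQ-SGD) algorithm is derived from it.

Existing proofs of such bounds expand the objective around the current iterate. The second moment of the aggregated gradient then appears, and a separate calculation splits it into signal, sampling noise and rounding noise.

This paper observes that the calculation is unnecessary. By smoothness, a centered perturbation $\z$ raises the expected loss by at most $\frac L2\E\|\z\|^2$. With $W$ workers, an iteration is an exact gradient step followed by $2W$ centered perturbations, and adding up their costs proves the theorem. The simplification concerns the stochastic part of the proof. For the exact step we keep the classical two-line estimate.

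Our contributions are the following.

$\bullet$ We prove the main theorem of \cite{yan} directly from its assumptions, computing no moment of the aggregated gradient and using no variance decomposition.

$\bullet$ We obtain the exact error for quadratic objectives by the same argument, and give an explicit instance in which the quantized iteration attains the bound.

$\bullet$ We extend the bound to every positive learning rate, with the optimal contraction factor. The proof of the main theorem does not use this extension.

\section{Related Work}

The simplest earlier route to the theorem that we know has two parts. The first is Polyak's function-value argument \cite{polyak} in its stochastic form; see Bottou, Curtis and Nocedal \cite[Theorem~4.6]{bottou} and Karimi, Nutini and Schmidt \cite[Theorem~4]{karimi}. It takes a second-moment bound as input. The second part derives that input from the variance of a quantizer such as QSGD \cite{qsgd}. This is the route of \cite{yan}, and Stich \cite[Lemmas~13 and~14]{stich} likewise pairs a variance lemma with a descent lemma.

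Our ingredients are classical. Treating the summands of a random sum one at a time inside a smooth function goes back to Lindeberg \cite{lindeberg}, and is standard for martingales in smooth normed spaces \cite{pinelis}. Separating the exact gradient step from the noise appears in analyses of SGD \cite{kleinberg} and of Langevin sampling \cite{durmus}. We use these ideas to remove the aggregation lemma.

The optimal contraction factor of an exact gradient step is due to Taylor, Hendrickx and Glineur \cite[Theorem~3.3]{taylor}. Their proof, which also covers proximal steps, combines interpolation inequalities into sums of squares. A computer-aided search for simpler proofs of such estimates is developed in \cite{thomsen}. We instead compare slopes along a gradient flow, a technique from work on determining convex functions by their slopes \cite{perez,daniilidis}.

\section{Problem Formulation}

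A server and $W$ workers minimize $F:\mathbb{R}^d\to\mathbb{R}$ from a fixed initial point $\x_0$. At iteration $t$, worker $i$ draws a stochastic gradient $\g_t^{(i)}$ and quantizes it to $b_t$ bits per coordinate. With learning rate $\eta$, the update is
\begin{equation}
\x_{t+1}=\x_t-\frac{\eta}{W}\sum_{i=1}^W\Q_{b_t}[\g_t^{(i)}].
\label{eq:update}
\end{equation}
The integers $b_t\ge2$ may be fixed in advance, or may depend on the past and on the current gradients.

Let $\x^*$ be the minimizer of $F$ and write
\[
\Delta(\x)=F(\x)-F(\x^*).
\]
The task is to bound $\E\Delta(\x_T)$. Norms without a subscript are Euclidean.

\section{Dynamically Quantized SGD}

\subsection{Element-Wise Uniform Quantization}

Fix $p\in[1,\infty]$ and let $s=2^{b-1}-1$. For $\g\ne0$, write $s|g_j|/\|\g\|_p=l_j+r_j$ with $l_j$ an integer and $0\le r_j<1$. The quantizer of \cite{yan} tosses coins $B_j\sim\mathrm{Bernoulli}(r_j)$ and returns
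\[
\Q_b[\g]_j=\operatorname{sgn}(g_j)\,\|\g\|_p\,\frac{l_j+B_j}{s}.
\]
We set $\Q_b[0]=0$. The joint law of the $d$ coins is arbitrary.

The error in coordinate $j$ is $\pm(B_j-r_j)\|\g\|_p/s$. Since $r_j(1-r_j)\le1/4$, for fixed $\g$ we have
\begin{equation}
\E\,\Q_b[\g]=\g,\qquad
\E\|\Q_b[\g]-\g\|^2\le\frac{d\|\g\|_p^2}{4s^2}.
\label{eq:round}
\end{equation}
Given the past and all current gradients, the workers quantize independently of one another.

\begin{assumption}[Unbiased Gradients with Bounded Variance]
\label{as:oracle}
Conditionally on the past, $\g_t^{(1)},\dots,\g_t^{(W)}$ are independent and satisfy
\[
\E\,\g_t^{(i)}=\nabla F(\x_t),\qquad
\E\|\g_t^{(i)}-\nabla F(\x_t)\|^2\le\sigma^2.
\]
\end{assumption}

\subsection{Convergence Bound for Smooth and Strongly Convex Functions}

\begin{assumption}[Smoothness]
\label{as:smooth}
$F$ is differentiable and $\nabla F$ is $L$-Lipschitz.
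\end{assumption}

Integrating the gradient along a segment gives
\begin{equation}
F(\y+\z)\le F(\y)+\langle\nabla F(\y),\z\rangle+\tfrac L2\|\z\|^2.
\label{eq:smooth}
\end{equation}
If $\y,\z$ are square-integrable random vectors with $\E[\z\mid\y]=0$, the linear term has mean zero, so
\begin{equation}
\boxed{\ \E F(\y+\z)\le\E F(\y)+\tfrac L2\,\E\|\z\|^2.\ }
\label{eq:cost}
\end{equation}

\begin{assumption}[Strong Convexity]
\label{as:convex}
$F-\frac\mu2\|\cdot\|^2$ is convex, where $0<\mu\le L$.
\end{assumption}

The tangent inequality for this convex function, followed by completing the square, gives
\begin{equation}
\begin{split}
\Delta(\x)&\le\langle\nabla F(\x),\x-\x^*\rangle-\tfrac\mu2\|\x-\x^*\|^2\\
&\le\|\nabla F(\x)\|^2/(2\mu).
\end{split}
\label{eq:pl}
\end{equation}

We now state the main theorem of \cite{yan}. Appendix~\ref{app:main} proves it from the inequalities above.

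\begin{theorem}[Convergence Error Bound]
\label{thm:main}
Let Assumptions \ref{as:oracle}--\ref{as:convex} hold and let $0<\eta<2/L$. Put
\begin{gather*}
\alpha=1-2\mu\eta+L\mu\eta^2,\qquad s_t=2^{b_t-1}-1,\\
\bar G_t^2=\frac1W\sum_{i=1}^W\|\g_t^{(i)}\|_p^2.
\end{gather*}
Then for every $T\ge1$ the iteration \eqref{eq:update} satisfies
\begin{equation}
\begin{split}
\E\Delta(\x_T)\le{}&
\underbrace{\alpha^T\Delta(\x_0)+\frac{L\eta^2\sigma^2(1-\alpha^T)}{2W(1-\alpha)}}_{\text{\rm SGD error}}\\
&+\underbrace{\frac{Ld\eta^2}{8W}\sum_{t=0}^{T-1}\alpha^{T-1-t}\,
\E\!\left[\frac{\bar G_t^2}{s_t^2}\right]}_{\text{\rm quantization error}}.
\end{split}
\label{eq:main}
\end{equation}
As $T\to\infty$, the SGD error tends to $L\eta^2\sigma^2/(2W(1-\alpha))$.
\end{theorem}

The statement makes two conventions of \cite{yan} explicit. The range $0<\eta<2/L$ is exactly the condition $\alpha<1$ used there. The random quantity $\bar G_t^2$, printed there without an expectation, must be averaged. Neither is a loss of strength: Section~\ref{sec:disc} shows that the bound fails if either is dropped.

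\textbf{Comparison with the standard proof.}
Table~\ref{tab:steps} lists the steps of both arguments. The three omitted steps make up the aggregation part of \cite[Lemma~1]{yan}. No new tool replaces them, because the standard proof also takes the expectation of \eqref{eq:smooth}. We only take it at different points.

The omitted part is also where the printed proof needs repair. It uses $\|\sum_i\g^{(i)}\|^2\le\sum_i\|\g^{(i)}\|^2$, which fails for two equal nonzero vectors. The table refers to the usual, correct calculation.

\begin{table}[t]
\caption{Steps in the proof of Theorem~\ref{thm:main}}
\label{tab:steps}
\centering
\begin{tabular}{|l|c|c|}
\hline
Step & Standard & Here\\
\hline
Variance of a coin, Eq.~\eqref{eq:round} & yes & yes\\
Merging sampling and rounding variances & yes & no\\
Variance of the average over workers & yes & no\\
Splitting its second moment into & & \\
\quad squared mean and variance & yes & no\\
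Smoothness in expectation & yes & yes\\
Eq.~\eqref{eq:pl} and the linear recursion & yes & yes\\
\hline
\end{tabular}
\end{table}

\subsection{Consequence for the DQ-SGD Bit Rule}

For a target $\epsilon_\Q>0$, let
\[
a_t=\frac{Ld\eta^2T}{8W\epsilon_\Q}\,\alpha^{T-1-t}\bar G_t^2.
\]
The quantization error in \eqref{eq:main} equals $\frac{\epsilon_\Q}{T}\sum_t\E[a_t/s_t^2]$. It is therefore at most $\epsilon_\Q$ whenever $b_t\ge1+\log_2(1+\sqrt{a_t})$ for all $t$. This is the bit rule of \cite{yan}, rounded up to an integer that is at least $2$. Theorem~\ref{thm:main} covers it even though $b_t$ then depends on the current gradients of all workers. The communication estimates of \cite[Theorem~2]{yan}, which are derived there using further approximations, are a separate matter that we do not treat.

\section{Discussions}
\label{sec:disc}

\subsection{Quadratic Objectives and Tightness}

For a quadratic objective the cost of a centered perturbation is known exactly. This gives \cite[Theorem~3]{yan} for arbitrary centered noise. The proof is in Appendix~\ref{app:quad}.

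\begin{theorem}[Exact Error for Quadratic Objectives]
\label{thm:quad}
Let $F$ be quadratic with Hessian $\mathbf H$ and minimizer $\x^*$, and let
\[
\x_{t+1}=\x_t-\eta\nabla F(\x_t)-\eta\bm\epsilon_t.
\]
Suppose that $\bm\epsilon_t$ is square-integrable and, given the past, has mean zero and covariance $\bm\Sigma_t$. With $\mathbf R=\mathbf I-\eta\mathbf H$,
\begin{align*}
\E\Delta(\x_T)={}&\tfrac12\langle\x_0-\x^*,\mathbf H\mathbf R^{2T}(\x_0-\x^*)\rangle\\
&+\frac{\eta^2}{2}\sum_{t=0}^{T-1}
\operatorname{Tr}\big[\mathbf H\mathbf R^{2(T-1-t)}\,\E\bm\Sigma_t\big].
\end{align*}
\end{theorem}

In \cite{yan}, tightness is deduced by supposing that the noise attains its variance bound. Here is an instance where it does. Take $d=4$, $p=2$, $F(\x)=\frac L2\|\x\|^2$ and $\mu=L$. Let $\mathbf e=\frac12(1,1,1,1)$, let $\x_0$ be a multiple of $\mathbf e$, and set
\[
\g_t^{(i)}=L\x_t+\sigma\xi_t^{(i)}\mathbf e,
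\]
where the $\xi_t^{(i)}$ are i.i.d.\ scalars with mean $0$ and variance $1$. Let each worker use one coin for all four coordinates.

Since $s$ is odd, a nonzero multiple $\g$ of $\mathbf e$ has $r_j=1/2$ for all $j$, and $\Q_b[\g]=(1\pm1/s)\g$. Hence the iterates remain multiples of $\mathbf e$, and \eqref{eq:round} is an equality at every step. So are \eqref{eq:smooth}, \eqref{eq:pl} and the variance bound in Assumption~\ref{as:oracle}. Thus \eqref{eq:main} is an equality for every $T$. For $T=1$ this holds with independent coins too.

The example also shows that the expectation in \eqref{eq:main} is needed. Take $T=1$, fixed $b_0$, $\sigma>0$ and $\Pr(\xi_0^{(i)}=0)>0$. Then $\bar G_0=0$ with positive probability, and substituting this value puts the right side strictly below the left side.

\subsection{The Optimal Contraction Factor}

Because our proof isolates the exact gradient step, any better estimate for that step can be inserted without changing the rest. Appendix~\ref{app:sharp} proves the following in this way.

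\begin{theorem}[Convergence Error for All Learning Rates]
\label{thm:sharp}
Let Assumptions \ref{as:oracle}--\ref{as:convex} hold, let $\eta>0$, and put $\rho=\max\{|1-\mu\eta|,|1-L\eta|\}$. Then
\begin{align*}
\E\Delta(\x_T)\le{}&\rho^{2T}\Delta(\x_0)\\
&+\frac{L\eta^2}{2W}\sum_{t=0}^{T-1}\rho^{2(T-1-t)}
\Big(\sigma^2+\frac d4\,\E\Big[\frac{\bar G_t^2}{s_t^2}\Big]\Big).
\end{align*}
\end{theorem}

The two factors are related by
\begin{align*}
\alpha-(1-\mu\eta)^2&=\mu(L-\mu)\eta^2,\\
\alpha-(1-L\eta)^2&=\eta(L-\mu)(2-L\eta).
\end{align*}
Hence $\rho^2<\alpha$ when $\mu<L$ and $0<\eta<2/L$.

To see that $\rho^2$ is optimal, take $d=1$, $\sigma=0$ and $F(x)=\lambda x^2/2$ with $\lambda\in\{\mu,L\}$. Quantization is then exact and $\Delta(x_1)=(1-\lambda\eta)^2\Delta(x_0)$, while the quantization term in the bound vanishes as $b_0\to\infty$. The case $\lambda=L>\mu$ also shows that \eqref{eq:main} fails for $\eta>2/L$.

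\section{Conclusion}

The convergence bound of DQ-SGD follows from one exact gradient step and one smoothness inequality, applied to each error in turn. This removes the aggregation lemma and keeps every constant. It also separates the noise from the deterministic contraction, which can then be replaced by the optimal one.

\appendices

\section{Proof of Theorem 1}
\label{app:main}

Let $M(\x)=\x-\eta\nabla F(\x)$. By \eqref{eq:smooth} and \eqref{eq:pl},
\begin{equation}
\begin{split}
\Delta(M(\x))&\le\Delta(\x)-\eta\big(1-\tfrac{L\eta}2\big)\|\nabla F(\x)\|^2\\
&\le\alpha\Delta(\x).
\end{split}
\label{eq:exact}
\end{equation}
Write the update as
\begin{align*}
\x_{t+1}=M(\x_t)
&+\sum_{i=1}^W\frac\eta W\big(\nabla F(\x_t)-\g_t^{(i)}\big)\\
&+\sum_{i=1}^W\frac\eta W\big(\g_t^{(i)}-\Q_{b_t}[\g_t^{(i)}]\big).
\end{align*}
All terms are square-integrable, by induction on $t$, since $\nabla F$ is Lipschitz and $\|\Q_b[\g]\|_\infty\le\|\g\|_p$.

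Reveal the $W$ gradients one by one, and then the $W$ roundings. By Assumption~\ref{as:oracle} and \eqref{eq:round}, each of the $2W$ errors has mean zero given everything revealed before it, and hence given the partial sum to its left. Applying \eqref{eq:cost} to each error in turn, and \eqref{eq:exact} to $M(\x_t)$, gives
\begin{align*}
\E\Delta(\x_{t+1})\le{}&\alpha\,\E\Delta(\x_t)\\
&+\frac{L\eta^2}{2W^2}\sum_{i=1}^W
\Big(\sigma^2+\E\frac{d\|\g_t^{(i)}\|_p^2}{4s_t^2}\Big)\\
={}&\alpha\,\E\Delta(\x_t)+\frac{L\eta^2\sigma^2}{2W}
+\frac{Ld\eta^2}{8W}\,\E\frac{\bar G_t^2}{s_t^2}.
\end{align*}
Since $0\le(1-\mu\eta)^2\le\alpha<1$, iterating gives \eqref{eq:main} and the stated limit. \qed

\section{Proof of Theorem 2}
\label{app:quad}

For quadratic $F$ and $\E[\z\mid\y]=0$, the exact form of \eqref{eq:cost} is
\[
\E F(\y+\z)=\E F(\y)+\tfrac12\E\langle\z,\mathbf H\z\rangle.
\]
Since $\nabla F(\x)=\mathbf H(\x-\x^*)$, we have
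\[
\x_T=\x^*+\mathbf R^{T}(\x_0-\x^*)-\eta\sum_{t=0}^{T-1}\mathbf R^{T-1-t}\bm\epsilon_t,
\]
where the superscripts on $\mathbf R$ are powers. Add the noise terms in order of time. The matrix $\mathbf R$ is symmetric and commutes with $\mathbf H$. So the noiseless point contributes the first term of the formula, and the noise at time $t$ contributes $\frac{\eta^2}2\operatorname{Tr}[\mathbf H\mathbf R^{2(T-1-t)}\E\bm\Sigma_t]$. \qed

\section{Proof of Theorem 3}
\label{app:sharp}

It suffices to prove $\Delta(M(\x))\le\rho^2\Delta(\x)$ and to use this in place of \eqref{eq:exact} in the recursion of Appendix~\ref{app:main}.

The map $M$ is $\rho$-Lipschitz. For $F\in C^2$, this holds because its Jacobian is symmetric with eigenvalues in $[1-L\eta,1-\mu\eta]$. The general case follows by mollifying $F$, which preserves Assumptions \ref{as:smooth} and \ref{as:convex}, and passing to the pointwise limit of the gradients. Consequently, for every $\y$,
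\begin{align*}
\|\nabla F(M(\y))\|&=\eta^{-1}\|M(\y)-M(M(\y))\|\\
&\le\rho\,\eta^{-1}\|\y-M(\y)\|=\rho\|\nabla F(\y)\|.
\end{align*}

Let $\y(\tau)$ solve $\y'=-\nabla F(\y)$ with $\y(0)=\x$. The solution exists for all $\tau\ge0$ because $\nabla F$ is Lipschitz. By \eqref{eq:pl}, $\Delta(\y(\tau))\le e^{-2\mu\tau}\Delta(\x)$, so $\y(\tau)$ and $M(\y(\tau))$ both tend to $\x^*$.

The curve $M(\y(\tau))$ is locally Lipschitz, with speed at most $\rho\|\nabla F(\y(\tau))\|$ almost everywhere. Multiplying this by the gradient bound above gives, for almost every $\tau$,
\[
-\frac{d}{d\tau}\Delta(M(\y))\le\rho^2\|\nabla F(\y)\|^2
=-\rho^2\frac{d}{d\tau}\Delta(\y).
\]
Integrating over $[0,\infty)$ yields $\Delta(M(\x))\le\rho^2\Delta(\x)$. \qed

\end{document}
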